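# The Minimax Rate of Online Imitation Learning in Every Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online imitation learner holds a simulator of its environment, yet existing optimality results only compare it with the hardest environment of the same size. We determine the minimax moment matching error separately for every MDP, every discriminator class and every convex class of experts. The answer is the *confusion radius*: the largest $\varepsilon$ for which some $m$ experts are pairwise $\varepsilon$ apart, while one demonstration reveals at most $(\log m)/N$ nats about which of them is acting. With $N$ demonstrations, horizon $H$ and $A$ actions, our upper and lower bounds differ by a factor $(NH\log A)^{o(1)}$. They therefore fix every polynomial exponent, including that of the horizon. For Euclidean discriminator classes the factor is polylogarithmic. We also express the rate through covering numbers of the discriminators, and extend it to deterministic experts with memory. Underlying these results is a general statistical fact: over a convex model, Fano's method is tight up to a subpolynomial factor for estimating a linear functional in any norm.

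## 1 Introduction

In online imitation learning (IL), a learner receives $N$ demonstrations from an expert $\pi^E$, together with the dynamics. Moment matching methods (Abbeel and Ng, 2004; Ziebart et al., 2008; Ho and Ermon, 2016; Swamy et al., 2021) judge its policy $\hat\pi$ by

$$\|\pi^E-\hat\pi\|=\sup_{f\in\mathcal F}\;J_f(\pi^E)-J_f(\hat\pi),\qquad J_f(\pi)=\mathbb E_\pi\sum_{t=1}^H f_t(s_t,a_t).\tag{1}$$

This is the largest imitation gap over rewards in the discriminator class $\mathcal F$.

Swamy et al. (2022), building on Rajaraman et al. (2020), showed how a simulator reduces the statistical error in (1). For a deterministic expert on $S$ states, their replay estimation (RE) attains $\widetilde O(SH^{3/2}/N)$. Behavioral cloning (BC) guarantees $SH^2/N$, and empirical moment matching guarantees $H\sqrt{S/N}$. They also proposed a general measure of complexity for IL: the Natarajan dimension of the policies times the log-covering number of the discriminators.

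The exponent $3/2$ is optimal because one particular MDP requires it (Rajaraman et al., 2021). That says little about the MDP in the learner's own simulator. Variance-dependent bounds are more sensitive to the instance (Foster et al., 2024; Li et al., 2025). However, their upper and lower bounds differ by the log-size of a function class, which can itself be polynomial in $H$. So we ask: *in a given environment, with given discriminators, how well can any learner imitate from $N$ demonstrations?*

Our main finding is that ***the number of demonstrations needed is the largest ratio between the information the discriminators care about and the information one demonstration carries.*** We make three contributions.

1. We characterize the minimax value of (1) for every MDP, discriminator class and convex expert class, with no polynomial loss in any parameter (Theorem 1). The upper bound comes from a new algorithm, Fit-and-Merge, which needs no margin condition or tuned scale.
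2. We identify the covering number of the discriminators that governs IL (Theorem 4). It is taken in a seminorm that measures how far a small change of policy can move a moment.
3. We extend the characterization to deterministic experts with memory (Theorem 5). This covers the instances behind the $H^{3/2}/N$ rate.

In statistics, two kinds of general characterization were known.

- For a *scalar* linear functional over a convex model, two hypotheses determine the rate (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019).
- When the loss is the model's own statistical distance, metric entropy determines it (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999; Neykov, 2023).

The loss (1) is of neither kind. For such losses, the results we know require special geometry (Juditsky and Nemirovski, 2020) or leave a polynomial gap (Chen et al., 2024).

We first motivate the complexity measure with examples and then state the guarantees.

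## 2 The Confusion Radius

The examples in this section are illustrations and are not used in the proofs.

**Worst-case estimators miss easy environments.** Suppose the first state is uniform over a set much larger than $N$. An action $a\in\{\pm1\}$ leads to a good absorbing state with probability $(1+\alpha a)/2$, and to a bad one otherwise. The discriminators are plus and minus the time spent in the good state. Tabular RE almost never meets a cached state, so it uses the empirical moment, whose error is of order $H/\sqrt N$. Averaging the demonstrated actions gives error $\alpha H/\sqrt N$.

**The number of discriminators may or may not matter.** Take one step, $d\le N$ actions and all bounded rewards. Each moment can be estimated to within $1/\sqrt N$, but the minimax error is $\sqrt{d/N}$. Here the log-covering number $d$ is a real cost.

Now take one state, actions $a_t\in\{\pm1\}$, and returns $\sum_t\theta_ta_t$ with $\|\theta\|_2\le1$. If the expert mixes the all-plus and all-minus sequences, a single moment costs $\sqrt{H/N}$. The log-covering number is of order $H$, so a union bound gives $H/\sqrt N$. Yet the empirical mean of $(a_1,\dots,a_H)$ attains $\sqrt{H/N}$ for all moments at once. The spurious factor $\sqrt H$ equals the entire advantage of RE over BC.

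**Counting information.** To separate these cases, we ask whether many experts that the discriminators distinguish can all produce similar demonstrations. Let $Q_\pi$ be the law of one demonstration from $\pi$. For policies $\pi_1,\dots,\pi_m$, put

$$I(\pi_1,\dots,\pi_m)=\frac1m\sum_{j=1}^m\mathrm{KL}\Big(Q_{\pi_j}\,\Big\|\,\frac1m\sum_{i=1}^mQ_{\pi_i}\Big).$$

This is the mutual information between a uniformly chosen index and one demonstration.

**Definition 1 (Confusion radius).** For an expert class $\Pi$ and a real number $x>0$,

$$\mathsf C_x(\Pi)=\sup\Big\{\min_{i\ne j}\|\pi_i-\pi_j\|\;:\;m\ge2,\ \ \pi_1,\dots,\pi_m\in\Pi,\ \ I(\pi_1,\dots,\pi_m)\le\frac{\log m}{x}\Big\}.$$

The definition involves a single demonstration and no estimator. Fano's inequality makes $\mathsf C_N$ a lower bound on the error. We show that it can nearly be attained.

## 3 Theoretical Analysis

Proofs are in Appendix A.

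**Notation.** The MDP is known and may be non-stationary. It has $S$ states and $A\ge2$ actions, both finite, and a state may offer only some of the actions. The class $\mathcal F$ is bounded and symmetric, so (1) is a seminorm. Logarithms are natural unless marked, and $\lesssim$ hides universal constants.

Policies may be randomized and history-dependent, and we identify a policy with its trajectory law. Drawing one of several policies at the start of an episode again gives a policy, so convex combinations are defined. Any output can be replaced by the Markov policy with the same state-action marginals, which leaves (1) unchanged.

A demonstration is a trajectory passed through a known channel with finitely many outputs. The default is the full trajectory, but state-only, subsampled and noisy demonstrations are also allowed. For $N$ independent demonstrations, the minimax error is

$$\mathfrak R_N(\Pi)=\inf_{\hat\pi}\sup_{\pi^E\in\Pi}\mathbb E\|\pi^E-\hat\pi\|.$$

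**Convex expert classes.** Until Section 5, $\Pi$ is nonempty, closed and convex. Three examples are:

- All policies, when nothing is assumed about the expert.
- The convex hull of any base class. This models a pool of demonstrators, one of whom is drawn for each episode.
- All experts for which a given deterministic classifier $\pi^{\mathrm{BC}}$ has generalization error at most $\epsilon$:

$$\Pi_\epsilon=\Big\{\pi:\ \frac1H\sum_{t=1}^H\Pr\nolimits_\pi\big(a_t\ne\pi_t^{\mathrm{BC}}(s_t)\big)\le\epsilon\Big\}.\tag{2}$$

Define

$$K=\min\{NH\log_2A,\ SAH\log_2(3N)\},\qquad \Gamma=\log_2(2K)\cdot4^{\sqrt{\log_2K}}=K^{o(1)}.$$

**Theorem 1.** *For every MDP, channel, discriminator class and closed convex $\Pi$, the following hold.*

*(i) For every learner, some $\pi^E\in\Pi$ gives $\|\pi^E-\hat\pi\|\ge\mathsf C_N/10$ with probability at least $1/10$.*

*(ii) For every $\delta\in(0,1)$, there is a learner such that, for all $\pi^E\in\Pi$, with probability at least $1-\delta$,*

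$$\|\pi^E-\hat\pi\|\lesssim\Gamma\log(2/\delta)\,\mathsf C_N.$$

*Moreover,*

$$\mathsf C_N\ \lesssim\ \mathfrak R_N(\Pi)\ \lesssim\ \Gamma\log(2N)\,\mathsf C_N.$$

**Remark 1.** Swamy et al. (2022) ask what a simulator can add to a classifier that is only known to generalize. Applied to (2), Theorem 1 answers this in each environment. No method whose guarantee rests on that knowledge alone can do better by a polynomial factor.

**Remark 2.** The MDP enters the proof only through the value of $K$. The theorem thus holds for any closed convex family of laws on a finite set and any affine functional into a $d$-dimensional normed space, with $K=d\log_2(3N)$.

### 3.1 Fit-and-Merge

A tournament among $e^k$ candidate policies pays for all $k$ nats. We instead shorten the list in rounds.

Suppose one candidate is within $r$ of the expert. The ball of radius $r$ around it is convex. Using this, $n$ demonstrations suffice to find a reference law, and one representative per ball, such that the correct representative is within KL divergence about $k/n$ of the reference. That representative need not be close to the expert in any statistical distance.

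All representatives near the reference produce similar demonstrations. By Definition 1, few of them can be far apart in (1), so they can be merged into a much shorter list.

**Fit.** The input is closed convex sets $\Pi_1,\dots,\Pi_m$ and demonstrations $o_1,\dots,o_n$. Let $U$ be the uniform law on observations, let $\gamma=1/(n+1)$, and let $w^1$ be uniform on $[m]$. For $i=1,\dots,n$, choose $\pi_j^i\in\Pi_j$, jointly over $j$, to minimize

$$(1-\gamma)\sum_jw_j^i\,\mathrm{KL}(Q_{\pi_j^i}\|Q^i)+\gamma\,\mathrm{KL}(U\|Q^i),\qquad Q^i=(1-\gamma)\sum_jw^i_jQ_{\pi_j^i}+\gamma U.\tag{3}$$

Then set $w_j^{i+1}\propto w_j^i\,Q_{\pi_j^i}(o_i)$, keeping the old weights if all these products vanish. Return $\bar\pi_j=\frac1n\sum_i\pi_j^i$ and $\bar Q=\frac1n\sum_iQ^i$.

Each $\pi_j^i$ is an information projection (Csiszár, 1975) onto moment constraints, as in maximum entropy IL. The final average is the progressive mixture device (Yang and Barron, 1999). Related treatments of convex hypotheses appear in Kosoy (2017) and Grünwald et al. (2024).

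**Net.** The input is a nonempty compact $X\subseteq\Pi$ and an integer $m\ge1$. Following Gonzalez (1985), pick any $c_1\in X$, and let $c_{i+1}$ be a point of $X$ farthest from $\{c_1,\dots,c_i\}$. Return $c_1,\dots,c_m$, which may repeat, and the distance $\rho$ from $c_{m+1}$ to this list.

> **Algorithm 1: Fit-and-Merge**
>
> **Input:** $N$ demonstrations, classes $\Pi$ and $\mathcal F$, and a number of rounds $L\le N$.
>
> 1. Set $n=\lfloor N/L\rfloor$ and $b=\lceil K^{1/L}\rceil$. For $0\le l\le L$, set $m_l=2^{b^{L-l}}-1$ and $k_l=\log(m_l+1)$.
> 2. Obtain centers $(c_j)$ and a radius $r_0$ from $\mathrm{Net}(\Pi,m_0)$.
> 3. For $l=1,\dots,L$:
>    - Run Fit on the sets $\Pi_j=\{\pi\in\Pi:\|\pi-c_j\|\le r_{l-1}\}$ with $n$ fresh demonstrations.
>    - Keep $X=\{\bar\pi_j:\mathrm{KL}(Q_{\bar\pi_j}\|\bar Q)\le8Lk_{l-1}/n\}$. If $X$ is empty, stop and return any policy in $\Pi$.
>    - Obtain new centers and $\rho_l$ from $\mathrm{Net}(X,m_l)$, and set $r_l=2r_{l-1}+\rho_l$.
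>
> **Output:** the single remaining center $\hat\pi$ and the radius $r_L$.

**Theorem 2.** *For every $\pi^E\in\Pi$, with probability at least $3/4$, Algorithm 1 satisfies*

$$\|\pi^E-\hat\pi\|\ \le\ r_L\ \le\ 2^{L+1}\,\mathsf C_{N/(32L^2K^{1/L})}.$$

The algorithm therefore reports its own error bound. A fixed $L$ loses a constant factor in accuracy and a factor $O(K^{1/L})$ in demonstrations. Taking $L\approx\sqrt{\log_2K}$ gives Theorem 1(ii).

The factor $2^L$ can be avoided when (1) comes from an inner product. This is the case for linear rewards with weights in a Euclidean ball, and for kernel moment matching.

**Theorem 3.** *If (1) is induced by a positive semidefinite inner product, then Theorem 1 holds with $\Gamma$ replaced by $\log_2^5(2K)$.*

## 4 Function Approximation: Which Covering Number Matters

Swamy et al. (2022) cover the discriminators in the supremum norm. A sharp measure should treat two discriminators as close whenever the expert cannot exploit their difference without revealing itself.

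**Definition 2 (Steering seminorm).** For $\beta\in\Pi$ and $\eta>0$, let $\Pi(\beta,\eta)=\{\pi\in\Pi:\mathrm{KL}(Q_\pi\|Q_\beta)\le\eta\}$ and

$$\|f\|_{\beta,\eta}=\max_{\pi\in\Pi(\beta,\eta)}J_f(\pi)-\min_{\pi\in\Pi(\beta,\eta)}J_f(\pi).$$

Evaluating this seminorm means solving two KL-constrained planning problems. Let $\mathcal G$ be the closed convex hull of $\mathcal F$, which defines the same loss (1). Write $\mathcal N$ for covering numbers, with centers in the covered set.

**Theorem 4.** *Let*

$$\mathsf E_N=\sup_{\beta\in\Pi,\ k>0}\ \inf\big\{\varepsilon>0:\ \log\mathcal N(\mathcal G,\varepsilon,\|\cdot\|_{\beta,k/N})\le k\big\}.$$

*Then $\mathsf E_N$ and $\mathsf C_N$ agree up to a factor $O(\log^3(2SAH))$. Hence $\mathsf E_N$ also characterizes $\mathfrak R_N(\Pi)$ up to subpolynomial factors.*

To see the source of the exponent $3/2$, take the class (2) with full trajectories. Suppose the returns of $f$ lie in an interval of length $B$. For a trajectory $\tau$ that never departs from $\pi^{\mathrm{BC}}$, let $g(\tau)=0$. Otherwise, let $g(\tau)$ be its return minus the expected return had $\pi^{\mathrm{BC}}$ been followed from the first departure onward.

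Then $J_f(\pi)=J_f(\pi^{\mathrm{BC}})+\mathbb E_\pi g$ and $\mathbb E_\pi g^2\le B^2H\epsilon$. Cauchy–Schwarz and the inequality $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ give

$$\|f\|_{\beta,\eta}\le4B\sqrt{H\epsilon\eta}.$$

For a $D$-dimensional class of bounded rewards, a volume bound now yields $\mathsf E_N\lesssim H^{3/2}\sqrt{\epsilon D/N}$. This has the form of the RE guarantee. Theorem 4 says that an environment admits a polynomially better rate exactly when these crude bounds on $\mathsf E_N$ are polynomially loose.

## 5 Deterministic Experts

Deterministic policies do not form a convex class. However, determinism only helps at histories that recur in the data, and this lets us reduce to the convex case. In this section, demonstrations are full trajectories.

For a history $h=(s_1,a_1,\dots,s_t)$, let $p(h)$ be the product of the initial and transition probabilities along it. Call $h$ *heavy* if $p(h)>1/(2N)$, and *light* otherwise. Let $\Pi_{\det}$ be the class of all deterministic history-dependent policies.

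For $\sigma\in\Pi_{\det}$, let $\Pi_{\sigma,N}$ contain all randomized policies that follow $\sigma$ at heavy histories. This class is closed and convex. Put

$$\mathsf C_N^{\det}=\max_{\sigma\in\Pi_{\det}}\mathsf C_N(\Pi_{\sigma,N}).$$

**Theorem 5.** *For every MDP and discriminator class, $\mathfrak R_N(\Pi_{\det})\gtrsim\mathsf C_N^{\det}$. Conversely, some learner using $O(N\log(2NH/\delta))$ demonstrations satisfies, for every deterministic expert, with probability at least $1-\delta$,*

$$\|\pi^E-\hat\pi\|\lesssim\Gamma\log(2/\delta)\,\mathsf C_N^{\det}.$$

Suppose that, at each time, every state offering a choice can be reached by only one history. Then memory adds nothing, and Theorem 5 applies to deterministic Markov experts. This includes autoregressive generation and the four-state MDP of Rajaraman et al. (2021).

In the latter, with constants adjusted, each step sends mass of order $1/N$ to a light choice between two absorbing states. Two policies that pick the rewarding state with probabilities $1/2\pm u$ have information of order $u^2H/N$ and distance of order $uH^2/N$. Definition 1 allows $u\asymp H^{-1/2}$, which gives $H^{3/2}/N$.

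## 6 Discussion and open problems

We have shown that, for convex expert classes, one quantity determines the difficulty of moment matching in each environment up to subpolynomial factors. The results have four limits.

**Markov experts in general MDPs.** When different histories reach the same decision, the trajectory laws of Markov policies need not form a convex set. Our upper bounds apply through any convex class that contains the expert. We do not prove that they are tight for a learner promised a single Markov expert.

**A reward fixed in advance.** The loss (1) takes the worst reward for the returned policy. Our upper bounds hold for each fixed reward, but our lower bounds need not. Faster rates are possible for a fixed reward when the expert is nearly optimal for it (Joshi et al., 2025).

**The factor $\Gamma$.** We do not know whether it can be made polylogarithmic for every norm.

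**Computation.** Algorithm 1 uses exact dynamics and exponentially long lists, so its guarantee is statistical only. Whether an efficient learner can be near-minimax in every tabular MDP remains open.

## Appendix A: Proofs

### A.1 Basic properties of the confusion radius

For laws $P_j$, probability weights $v_j$, their mixture $\bar P$, and any law $Q$, we have the standard identity

$$\sum_jv_j\mathrm{KL}(P_j\|Q)=\sum_jv_j\mathrm{KL}(P_j\|\bar P)+\mathrm{KL}(\bar P\|Q).\tag{4}$$

Let $\Delta$ be the diameter of $\Pi$ in the seminorm (1).

**Lemma 1.** *$\mathsf C_x$ is nonincreasing in $x$, and $\mathsf C_{x/u}\le u\,\mathsf C_x$ for $u\ge1$. Moreover, $\Delta=\mathsf C_1\le N\mathsf C_N$.*

*Proof.* Monotonicity is immediate. Take a family admissible for $\mathsf C_{x/u}$, with average $\bar\pi$. Replace each $\pi_j$ by $\pi_j/u+(1-1/u)\bar\pi\in\Pi$. The average is unchanged and distances are divided by $u$. By convexity of KL, the information shrinks by a factor of at least $u$. So the new family is admissible for $\mathsf C_x$.

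Finally, $I\le\log m$ for every family, so $\mathsf C_1=\Delta$. ∎

**Lemma 2.** *The centers returned by $\mathrm{Net}(X,m)$ cover $X$ at radius $\rho$. If $\eta>0$ and some law $Q$ satisfies $\mathrm{KL}(Q_\pi\|Q)\le\eta$ for all $\pi\in X$, then $\rho\le\mathsf C_{\log(m+1)/\eta}$.*

*Proof.* The first claim holds because $c_{m+1}$ is a farthest point. The successive farthest distances do not increase, so $c_1,\dots,c_{m+1}$ are pairwise at least $\rho$ apart. By (4), their information is at most $\eta$. Apply Definition 1. ∎

**Lemma 3.** *If $m+1\ge2^K$, then $\mathrm{Net}(\Pi,m)$ has radius $\rho\le\mathsf C_N$.*

*Proof.* Suppose $K=NH\log_2A$. The likelihood ratio of any policy to the uniformly random policy is at most $A^H$ on every trajectory, since transition probabilities cancel. By data processing, Lemma 2 applies with $\eta=H\log A$, and $\log(m+1)/\eta\ge N$.

Suppose instead that $K=d\log_2(3N)$ with $d=SAH$, and that $\rho>0$. The seminorm depends only on the state-action marginals, which lie in $\mathbb R^d$. The volume bound for the $m+1$ separated points gives

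$$(3N)^d\le m+1\le(1+2\Delta/\rho)^d.$$

Hence $\rho\le\Delta/N\le\mathsf C_N$. ∎

### A.2 Lower bound (Theorem 1(i))

Assume $\mathsf C_N>0$. By Lemma 1, $\mathsf C_{4N}\ge\mathsf C_N/4$. So there are $\pi_1,\dots,\pi_m\in\Pi$, pairwise at least $\mathsf C_N/5$ apart, with information at most $(\log m)/(4N)$.

Draw $V$ uniformly from $[m]$, and let $D$ consist of $N$ demonstrations of $\pi_V$. They are independent given $V$, so

$$I(V;D)\le\tfrac14\log m.\tag{5}$$

Decode $V$ by the policy in the family nearest to $\hat\pi$, and let $q$ be the probability of success. Fano's inequality gives $I(V;D)\ge q\log m-h_{\mathrm b}(q)$, where $h_{\mathrm b}$ is the binary entropy. If $q\ge0.9$, the right side is at least $0.9\log m-0.33$. This exceeds $\frac14\log m$ for every $m\ge2$, so $q<0.9$.

Decoding succeeds whenever $\|\hat\pi-\pi_V\|<\mathsf C_N/10$. Therefore

$$\Pr\big(\|\hat\pi-\pi_V\|\ge\mathsf C_N/10\big)\ge1/10,\qquad \mathbb E\|\hat\pi-\pi_V\|\ge\mathsf C_N/100.\tag{6}$$

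Each inequality also holds for some fixed value of $V$. The law of $D$ entered this argument only through (5). ∎

### A.3 Analysis of Fit

**Lemma 4.** *Fit returns $\bar\pi_j\in\Pi_j$ for every $j$. If $\pi^E\in\Pi_j$, then*

$$\mathbb E\,\mathrm{KL}(Q_{\bar\pi_j}\|\bar Q)\le\frac{\log m+1}{n}\le\frac{2\log(m+1)}{n}.$$

*Proof.* The first claim follows from convexity. The objective (3) is continuous because $Q^i\ge\gamma U$, so its minimum is attained.

Fix a step $i$ with $w_j^i>0$. With $Q^i$ held fixed, $\pi_j^i$ minimizes $\mathrm{KL}(Q_\pi\|Q^i)$ over $\Pi_j$. Otherwise, replacing it would strictly lower the expression in (3). By (4), replacing $Q^i$ by the new mixture could only lower it further, which contradicts optimality.

Write $q_i=Q_{\pi_j^i}$ and $P=Q_{\pi^E}$. The segment from $\pi_j^i$ to $\pi^E$ lies in $\Pi_j$. So the right derivative at $u=0$ of $\mathrm{KL}((1-u)q_i+uP\|Q^i)$ is nonnegative. This derivative would be $-\infty$ if $P$ charged a zero of $q_i$. Hence $q_i(o_i)>0$ almost surely, and by induction the weight of $j$ stays positive. The derivative equals $\sum_o(P(o)-q_i(o))\log(q_i(o)/Q^i(o))$, so

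$$\mathbb E\Big[\log\frac{q_i(o_i)}{Q^i(o_i)}\,\Big|\,o_1,\dots,o_{i-1}\Big]\ge\mathrm{KL}(q_i\|Q^i).\tag{7}$$

The normalizing constant in the weight update is at most $Q^i(o_i)/(1-\gamma)$. Thus

$$1\ge w_j^{n+1}\ge\frac{(1-\gamma)^n}{m}\prod_{i=1}^n\frac{q_i(o_i)}{Q^i(o_i)}.$$

Since $(1-\gamma)^{-n}\le e$, we obtain

$$\sum_{i=1}^n\log\frac{q_i(o_i)}{Q^i(o_i)}\le\log m+1.\tag{8}$$

Take expectations in (8), apply (7), and use the joint convexity of KL to pass to the averages. The last inequality of the lemma follows from $em\le(m+1)^2$. ∎

### A.4 Upper bound (Theorems 2 and 1(ii))

*Proof of Theorem 2.* Put $x=n/(8Lb)\le N$. By Lemmas 2 and 3, some initial center is within $r_0$ of $\pi^E$, and $r_0\le\mathsf C_N\le\mathsf C_x$.

Condition on the first $l-1$ rounds, and suppose $\|\pi^E-c_j\|\le r_{l-1}$ for some $j$. By Lemma 4 and Markov's inequality, $\bar\pi_j$ is kept with probability at least $1-1/(4L)$. Both $\bar\pi_j$ and $\pi^E$ lie in $\Pi_j$, so they are within $2r_{l-1}$ of each other. If $\bar\pi_j$ is kept, some new center is within $\rho_l$ of it, and hence within $r_l$ of $\pi^E$.

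A union bound over rounds gives $\|\pi^E-\hat\pi\|\le r_L$ with probability at least $3/4$.

Since $k_{l-1}=bk_l$, Lemma 2 with $\eta=8Lk_{l-1}/n$ gives $\rho_l\le\mathsf C_x$. Therefore

$$r_L=2^Lr_0+\sum_{l=1}^L2^{L-l}\rho_l\le2^{L+1}\mathsf C_x.$$

Finally, $n\ge N/(2L)$ and $b\le2K^{1/L}$, so $x\ge N/(32L^2K^{1/L})$. ∎

*Proof of Theorem 1(ii).* Take $L=\max\{1,\lceil\sqrt{\log_2K}\,\rceil\}$. If $N\ge L$, Theorem 2 and Lemma 1 give error at most

$$2^{L+1}\cdot32L^2K^{1/L}\,\mathsf C_N\lesssim\Gamma\,\mathsf C_N$$

with probability at least $3/4$. If $N<L$, any policy in $\Pi$ has error at most $\Delta\le L\mathsf C_N\lesssim\Gamma\mathsf C_N$.

We raise the confidence by the selection method of Nemirovski and Yudin (1983). Let $M=\lceil8\log(2/\delta)\rceil$. If $N<M$, the bound $\Delta\le M\mathsf C_N$ suffices. Otherwise, run the learner above on $M$ disjoint samples of size $\lfloor N/M\rfloor$.

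Since $\Gamma$ is nondecreasing in $N$, Lemma 1 shows that each run has error at most some $\varepsilon\lesssim M\Gamma\mathsf C_N$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the runs succeed with probability at least $1-e^{-M/8}\ge1-\delta$.

Return the output that needs the smallest ball around it to contain more than half of the outputs. On the event above, this ball has radius at most $2\varepsilon$ and contains a successful output. The returned policy therefore has error at most $3\varepsilon$.

For the bound in expectation, take $\delta=1/(2N)$. The output lies in $\Pi$, so the failure event contributes at most $\Delta/(2N)\le\mathsf C_N$. ∎

### A.5 Euclidean discriminators (Theorem 3)

Modify Fit as follows. Let each $\pi_j^i$ range over all of $\Pi$, and add $\lambda\|\pi_j^i-c_j\|^2$ to its KL divergence in (3). The derivative argument of Lemma 4 now applies to every $j$, and the derivative gains the term

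$$2\lambda\langle\pi_j^i-c_j,\pi^E-\pi_j^i\rangle\le\lambda\|\pi^E-c_j\|^2-\lambda\|\pi^E-\pi_j^i\|^2.$$

Inequality (8) is unchanged. Averaging over $i$ and using convexity gives

$$\mathbb E\Big[\mathrm{KL}(Q_{\bar\pi_j}\|\bar Q)+\lambda\|\pi^E-\bar\pi_j\|^2\Big]\le\lambda\|\pi^E-c_j\|^2+\frac{2\log(m+1)}n.\tag{9}$$

Run Algorithm 1 with this subroutine, $b=2$ and $L=\lceil\log_2(2K)\rceil$. As before, we may assume $N\ge L$. Put $\varepsilon=\mathsf C_{n/(128L^3)}$. If $\varepsilon=0$, then $\Delta=0$ and there is nothing to prove.

In round $l$, use $\lambda=2k_{l-1}/(n\varepsilon^2)$ and the KL threshold $\eta_l=64L^3k_{l-1}/n$. By Lemmas 2 and 3, the initial radius and every $\rho_l$ are at most $\varepsilon$.

In each round, consider the center nearest to $\pi^E$, breaking ties by index. Let $G_l$ be the event that its representative is kept in each of the first $l$ rounds. Let $e_l^2$ be the expectation of $\mathbf 1_{G_l}$ times the squared distance from $\pi^E$ to the list after round $l$. Then $e_0\le\varepsilon$. By (9) and Minkowski's inequality,

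$$e_l\le\sqrt{e_{l-1}^2+\varepsilon^2}+\varepsilon\le e_{l-1}+2\varepsilon.$$

So $e_l\le(2l+1)\varepsilon$. By (9) and Markov's inequality,

$$\Pr(G_{l-1}\setminus G_l)\le\frac{\lambda(e_{l-1}^2+\varepsilon^2)}{\eta_l}\le\frac{8L^2k_{l-1}/n}{\eta_l}=\frac1{8L}.$$

Also, the probability that $G_L$ holds and the final error exceeds $9L\varepsilon$ is at most $(2L+1)^2/(9L)^2\le1/9$.

Thus the error is at most $9L\varepsilon\lesssim L^5\mathsf C_N$ with probability at least $3/4$. The confidence argument of Section A.4 completes the proof. ∎

### A.6 Covering the discriminators (Theorem 4)

We use the following theorem of Milman (2007). For symmetric convex bodies $W,T\subset\mathbb R^d$, let $\mathcal N(W,T)$ be the least number of translates of $T$ that cover $W$, and let $^\circ$ denote the polar body. For a universal constant $C$,

$$\log\mathcal N(W,T)\le C\log(1+d)\log\log(2+d)\,\log\mathcal N\Big(T^\circ,\frac{W^\circ}{C\log(1+d)}\Big).$$

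Fix $\beta$ and $\eta$. Let $W\subset\mathbb R^{SAH}$ be the set of differences between state-action marginals of policies in $\Pi(\beta,\eta)$. It is compact, convex and symmetric. Its support function is $\|\cdot\|_{\beta,\eta}$, and the support function of $\mathcal G$ is (1).

Pass to the spans of $W$ and $\mathcal G$ modulo the kernels of these seminorms. This gives two dual spaces in which both sets are convex bodies. Requiring centers to lie in the covered set costs a factor $2$ in radius. Hence, for some $1\le\Lambda\lesssim\log^{3/2}(2SAH)$ and every $\varepsilon>0$,

$$\begin{aligned}\log\mathcal N(\mathcal G,\Lambda\varepsilon,\|\cdot\|_{\beta,\eta})&\le\Lambda\log\mathcal N(W,\varepsilon,\|\cdot\|),\\ \log\mathcal N(W,\Lambda\varepsilon,\|\cdot\|)&\le\Lambda\log\mathcal N(\mathcal G,\varepsilon,\|\cdot\|_{\beta,\eta}).\end{aligned}\tag{10}$$

If $\mathsf C_N=0$, then $\Delta=0$ and $\mathsf E_N=0$. So assume $\mathsf C_N>0$.

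**Bounding $\mathsf E_N$.** Fix $\beta$ and $k$, and let $m=\lfloor e^{k/(2\Lambda)}\rfloor$. By Lemmas 2 and 1, $m$ centers cover $\Pi(\beta,k/N)$ at radius $\mathsf C_{N/(2\Lambda)}\le2\Lambda\mathsf C_N$. Their $m^2\le e^{k/\Lambda}$ differences cover $W$ at radius $4\Lambda\mathsf C_N$. The first line of (10) gives $\mathsf E_N\le4\Lambda^2\mathsf C_N$.

**Bounding $\mathsf C_N$.** Take any family $\pi_1,\dots,\pi_m$ admissible for $\mathsf C_{4\Lambda N}$. Let $\beta$ be its average, and put $k=(\log m)/(2\Lambda)$. The average KL divergence to $\beta$ is at most $k/(2N)$. So at least $(m+1)/2>\sqrt m$ members lie in $\Pi(\beta,k/N)$, and their differences from $\beta$ lie in $W$.

For any $\varepsilon>\mathsf E_N$, the second line of (10) covers $W$ by at most $e^{\Lambda k}=\sqrt m$ balls of radius $\Lambda\varepsilon$. Two of these differences share a ball, so two members of the family are within $2\Lambda\varepsilon$. By Lemma 1,

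$$\mathsf C_N\le4\Lambda\,\mathsf C_{4\Lambda N}\le8\Lambda^2\mathsf E_N.\qquad∎$$

### A.7 Deterministic experts (Theorem 5)

**Upper bound.** The expert $\sigma$ reaches each history $h$ consistent with it with probability $p(h)$. So it reaches at most $2NH$ heavy histories. With probability at least $1-\delta/2$, all of them appear among $\lceil2N\log(4NH/\delta)\rceil$ demonstrations.

Prefixes of heavy histories are heavy. On this event, therefore, any deterministic $\sigma'$ consistent with these demonstrations has $\Pi_{\sigma',N}=\Pi_{\sigma,N}$. Apply Theorem 1(ii) to this class, with $N$ fresh demonstrations and failure probability $\delta/2$.

**Lower bound.** Assume $\mathsf C_N^{\det}>0$, and fix $\sigma$ attaining it. Take the family $\pi_1,\dots,\pi_m\in\Pi_{\sigma,N}$ of Section A.2, with average $\beta$. Represent each policy by its conditional action laws, choosing the action of $\sigma$ at heavy histories.

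Draw $V$ uniformly from $[m]$. Then draw a deterministic expert $\pi^E$ by sampling its action at each history $h$ independently from $\pi_V(\cdot|h)$. Given $V$, the mean trajectory law of $\pi^E$ is that of $\pi_V$. Let $D$ be $N$ demonstrations of $\pi^E$. For an arbitrary learner, put $R=\mathbb E\|\pi^E-\hat\pi\|$.

*Step 1: the data reveal little about $V$.* Compare the law of $D$ given $V=j$ with the law obtained by using $\beta$ in place of $\pi_j$. Transitions contribute nothing to the chain rule for KL. Neither do repeated visits to a history, where the action is already determined. So the divergence equals

$$\sum_h\Pr(h\text{ appears in }D\mid V=j)\ \mathrm{KL}\big(\pi_j(\cdot|h)\,\|\,\beta(\cdot|h)\big).$$

By a union bound, each probability is at most $N\Pr_{\pi_j}(h)$. The sum is thus at most $N\,\mathrm{KL}(Q_{\pi_j}\|Q_\beta)$. By (4), inequality (5) holds, and (6) gives

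$$\mathbb E\|\hat\pi-\pi_V\|\ge\mathsf C_N^{\det}/100.\tag{11}$$

*Step 2: the expert is close to $\pi_V$ if $R$ is small.* Let $Y$ be the set of light histories that are consistent with $\sigma$ and have only heavy proper prefixes. A trajectory passes through at most one member of $Y$. It passes through $h\in Y$ with probability $p(h)$, whatever actions were sampled.

As signed measures on trajectories,

$$\pi^E-\pi_V=\sum_{h\in Y}\zeta_h,$$

where $\zeta_h$ is the restriction to trajectories through $h$. Given $V$, the $\zeta_h$ are independent and have mean zero, because they depend on disjoint subtrees. Let $(\zeta_h')$ come from a second, independent draw of the expert given $V$.

Let $Y_0\subseteq Y$ consist of the histories that $D$ misses. It is independent of $(V,\zeta,\zeta')$, and

$$q_h:=\Pr(h\in Y_0)=(1-p(h))^N\ge1/2.$$

Replace the expert's actions in the subtrees rooted in $Y_0$ by those of the second draw. This preserves the joint law of the expert and $D$. Both experts are therefore at expected distance $R$ from $\hat\pi$, so

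$$2R\ge\mathbb E\Big\|\sum_{h\in Y_0}(\zeta_h-\zeta_h')\Big\|\ge\mathbb E\Big\|\sum_{h\in Y}q_h(\zeta_h-\zeta_h')\Big\|\ge\frac12\,\mathbb E\Big\|\sum_{h\in Y}(\zeta_h-\zeta_h')\Big\|\ge\frac12\,\mathbb E\|\pi^E-\pi_V\|.$$

The second inequality is Jensen's inequality over $Y_0$, and the fourth is Jensen's inequality over $\zeta'$. The third is the contraction principle, applied given $V$ with coefficients $1/(2q_h)\le1$. It states that multiplying independent symmetric vectors by scalars in $[-1,1]$ cannot increase the expected norm of their sum.

Thus $\mathbb E\|\hat\pi-\pi_V\|\le5R$. By (11), $R\ge\mathsf C_N^{\det}/500$. Since $R$ is an average over deterministic experts, some deterministic expert has at least this expected error. ∎
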